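# Tree Moments Determine the Minimax Risk of Graph-Relational Domain Adaptation on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-relational domain adaptation uses a graph on the domains in place of knowing how they differ. We determine what such a graph is worth in target risk when it is a sparse block model. There are $N$ domains of $q$ equally likely hidden types, each with a bounded number of samples, and the source domains are chosen at random. The kernel is known, has equal expected degrees, and is definite, that is, purely homophilous or purely heterophilous. One classifier must serve all target domains and compete with a class of VC dimension $m$.

Below the weak recovery threshold, the minimax excess risk has order $(m/N)^{1/4}+N^{-\alpha+o(1)}$, where $\alpha$ is a rational number determined by the kernel. The $o(1)$ disappears for the symmetric kernel, where $\alpha=1/(2q)$, and for almost every kernel with $q\ge3$, where $\alpha=1/6$. Above the threshold, both families have rate $(m/N)^{1/2}$, as if the types were observed. This last statement holds along a subsequence of $N$, and for all large $N$ above the Kesten–Stigum bound. The main step is a comparison theorem: everywhere below the threshold, two weak domain shifts can be told apart only through their *tree moments*.

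## 1 Introduction

A predictor trained on some domains often has to work on others whose distributions are different. The attributes responsible for the difference may be unobserved, while relations between domains are easy to record. Graph-relational domain adaptation (GRDA; Xu et al., 2022) exploits such relations by training an encoder against a discriminator that reconstructs the domain graph. Its theory describes the population equilibria of this game. It leaves open how small a target risk the graph makes possible, and whether predicting edges is the right way to use it.

The synthetic benchmarks of Xu et al. suggest how to make these questions precise. Each domain has a hidden position that determines its data, and the graph is drawn at random from the positions. We study the sparse, finite version of this model. Each domain has one of $q$ hidden types, the graph is a block model of average degree $d$, and the goal is a classifier that is nearly optimal on the worst target domain.

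One natural method is to infer the types from the graph and treat them as domain indices. Below the weak recovery threshold $d_*$ this fails, because no function of the graph is correlated with the types. The graph is nevertheless useful there. We show that its use is limited to estimating certain polynomials of the type-wise risks, which correspond to small trees. An edge, the object seen by GRDA's discriminator, gives the first non-trivial one. This leads to the following rates, under the assumptions of Sec. 3.1.

| Degree | Kernel | Minimax excess risk on the worst target |
|---|---|---|
| $d<d_*$ | any definite kernel $W$ | $(m/N)^{1/4}+N^{-\alpha(W)+o(1)}$ |
| $d<d_*$ | symmetric | $(m/N)^{1/4}+N^{-1/(2q)}$ |
| $d<d_*$ | generic, $q\ge3$ | $(m/N)^{1/4}+N^{-1/6}$ |
| $d>d_*$, along a subsequence of $N$ | symmetric or generic | $(m/N)^{1/2}$ |

The lower bounds are the difficult part. For $q\ge3$, the two hypotheses to be compared are both easy to distinguish from the absence of domain shift. A second-moment comparison with a null model therefore says nothing about them. We instead expand the two exact posteriors to arbitrary order and show that they share their coefficients.

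Our contributions are:

- A comparison theorem for every definite equal-degree block model below its threshold. It bounds the total variation distance between two weak shifts by the differences of their tree moments.
- The minimax exponent of the worst-target risk for all these models, and matching bounds up to constants in the symmetric and generic cases.
- A description of what graph reconstruction achieves below the threshold. Its linearization is rate-optimal for finding an aligned encoder when one exists, while for $q\ge3$ minimizing the worst-target risk has a strictly smaller exponent.

## 2 Related Work

**Adaptation with Structured Domains.** Adversarial alignment (Ganin et al., 2016), motivated by the bounds of Ben-David et al. (2010), has been extended to continuous indices (Wang et al., 2020), graphs (Xu et al., 2022) and taxonomies (T. Liu et al., 2023). The analyses of these three extensions concern population optima. Worst-group learning usually assumes that groups are observed (Sagawa et al., 2020). D. Liu et al. (2023) use a social network in place of group labels to measure and reduce unfairness. We know of no earlier minimax rates for target risk with a domain graph.

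**Block Models with Node Data.** Deshpande et al. (2018) and Lu and Sen (2020) locate thresholds for community recovery with covariates. Fuchs-Kreiss and Levin (2025) test for dependence between a network and its covariates. Coja-Oghlan et al. (2018) and Mossel et al. (2024) compare a block model below its threshold with an Erdős–Rényi graph. Our preliminary Lemma A.1 adapts ideas from these last two papers. Our main argument uses the cavity method (Mézard and Montanari, 2009) to compare two non-null models.

**Moment Matching.** For independent samples from Gaussian mixtures, moment matching gives sharp rates (Heinrich and Kahn, 2018). Doss et al. (2021) obtain $(m/N)^{1/4}+N^{-1/(4q-2)}$ for $q$ components of unknown weights in dimension $m$. Our subcritical learner follows their scheme of dimension reduction followed by moments. The exponent $1/6$ also arises from third moments in multi-reference alignment (Perry et al., 2019), and expressing rates through a modulus of continuity goes back to Donoho and Liu (1991). These lower bounds rely on independent observations, whereas a single graph couples all of ours.

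## 3 Method

### 3.1 Problem Setting and Notation

For $g,h\in\mathbb R^q$, let $gh$ be the entrywise product and $\bar g$ the mean entry. Put $g\cdot h=\overline{gh}$, $|g|^2=g\cdot g$ and $H=\{g:\bar g=0\}$.

**Domain Graph.** Domains $1,\dots,N$ have independent uniform types $z_i\in[q]$, where $q\ge2$. Given the types, the edge multiplicities $A_{ij}=A_{ji}$, $i<j$, are independent Poisson variables of mean $dW(z_i,z_j)/N$. The kernel $W$ is symmetric, has positive entries, and has row means one. Define
$$(Tg)(a)=\frac1q\sum_bW(a,b)g(b),\qquad \lambda=\|T|_H\|<1 .$$
We assume throughout that **$T$ is positive definite or negative definite on $H$**.

**Data and Risk.** Type $a$ has an unknown distribution $P_a$ on $\mathcal X\times\{\pm1\}$. Given the types, and independently of the graph, domain $i$ supplies $s$ independent points from $P_{z_i}$. Each domain is independently a source with probability $\pi\in(0,1]$. Labels are revealed only in sources.

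Let $R_a(F)$ be the error of a classifier $F$ under $P_a$. Relative to a class $\mathcal C$, the excess worst-target risk of $\hat F$ is
$$\max_aR_a(\hat F)-\inf_{F\in\mathcal C}\max_aR_a(F).$$
Let $\mathcal R(N,m)$ be the infimum of all $r$ with the following property: every class of VC dimension at most $m$ has a learner whose excess is at most $r$ with probability at least $3/4$, for all $(P_a)$. Learners know $W$ and $d$ and may output any randomized classifier. The parameters $q,W,d,s,\pi$ are fixed, and constants may depend on them. We assume the usual measurability of VC classes.

**Threshold.** Let $\phi_j=q\mathbf e_{z_j}-\mathbf 1\in H$. For $u\in\mathbb R^N$, define its *profile* and *centered profile*
$$\mathsf p(u)=\frac1N\sum_ju_j(\mathbf 1+\phi_j),\qquad \dot{\mathsf p}(u)=\frac1N\sum_ju_j\phi_j .$$
Thus $\mathsf p(u)(a)$ is essentially the average of $u$ over type $a$. Let $\rho_N(d)$ be the supremum of $\mathbb E|\dot{\mathsf p}(u)|^2$ over estimators $u=u(A)\in[-1,1]^N$. It is nondecreasing in $d$, by thinning. The weak recovery threshold is
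$$d_*=\sup\{d:\rho_N(d)\to0\}.$$

Abbe and Sandon (2018) prove that weak recovery is possible when $d\lambda^2>1$, so $\liminf_N\rho_N(d)>0$ there and $d_*\le\lambda^{-2}$. Their Bernoulli model is within total variation $o(1)$ of ours with multiple edges collapsed. Also $d_*>0$ (Banks et al., 2016). We do not need the value of $d_*$.

### 3.2 Graph and Tree Discriminators

**Graph Discriminator.** For scores $u,u'\in\mathbb R^N$, set
$$\Gamma(u,u')=\frac1{dN}\sum_{i\ne j}\Big(A_{ij}-\frac dN\Big)u_iu'_j .$$
Up to normalization, $\Gamma(u,u)$ is the derivative of the edge-reconstruction loss at the constant prediction, in the direction of the inner-product score $u_iu_j$. It is thus the linearization of GRDA's discriminator.

**Tree Discriminators.** Consider a finite rooted tree $\tau$ with $l$ non-root leaves. Put vectors $v^1,\dots,v^l$ at these leaves, apply $T$ along each edge toward the root, and multiply the incoming vectors at each vertex. Call the result $\tau(v^1,\dots,v^l)\in\mathbb R^q$, and write $\tau(v)$ when all inputs equal $v$. The one-vertex tree gives $\mathbf 1$.

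Let $\mathcal V_l$ be the span of the maps $v\mapsto\tau(v)$ with $l$ leaves. It consists of homogeneous polynomials of degree $l$, so it is finite-dimensional. We have
$$T\mathcal V_l\subseteq\mathcal V_l,\qquad \mathcal V_l\mathcal V_k\subseteq\mathcal V_{l+k}.$$
The spectral projections of $T$, including $g\mapsto\bar g\mathbf 1$, are polynomials in $T$ and also preserve $\mathcal V_l$. Since $T$ is invertible, the identity is a polynomial in $T$ without constant term, so $v\mapsto v$ lies in $\mathcal V_1$.

A *tree moment of order $l$* is a function $v\mapsto\overline{\tau(v)}$ with $\tau\in\mathcal V_l$. The power sum $\overline{v^l}$ is an example. Fix bases of the spaces $\mathcal V_l$, and let $\Delta_n(v,v^*)$ be the largest difference between the tree moments of $v$ and $v^*$ over basis elements of order at most $n$.

The empirical version of a tree $\tau$ with $e$ edges is
$$X_i^\tau=d^{-e}\sum_{\iota}\ \prod_{\{b,c\}\in\tau}A_{\iota(b)\iota(c)}\ \prod_{k=1}^l u^k_{\iota(\text{leaf }k)},$$
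where $\iota$ ranges over injections of the vertices of $\tau$ into $[N]$ that send the root to $i$.

**Learner.** The subcritical learner splits the edges at random into two parts. With $\Gamma$ on the first part, it finds $q-1$ loss functions whose centered profiles approximately span those of all losses. With tree discriminators on the second part, it estimates the worst-type risk of each combination of them. Appendix A.6 gives the details, together with the supercritical learner.

## 4 Theory

All proofs are in Appendix A. The notation $O_P$ is uniform over the class and the distributions.

### 4.1 Analysis

Tree moments can be estimated at every positive degree.

**Lemma 4.1 (Tree Discriminators).** *Let $u^1,\dots,u^l$ have bounded entries and be independent of $A$ given $z$. Then $\mathbb E(X_i^\tau)^2\le C$, and for every bounded deterministic $h\in\mathbb R^q$,*
$$\frac1N\sum_ih(z_i)X_i^\tau=h\cdot\tau\big(\mathsf p(u^1),\dots,\mathsf p(u^l)\big)+O_P(N^{-1/2}).$$

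For the converse, let $\mathbb P_v$ be the law of the graph together with $s_i\le s$ labels in each domain $i$. Given the types, these labels are independent signs, with mean $v(z_i)$ in domain $i$.

**Theorem 4.1 (Moment Comparison).** *Let $d<d_*$ and $n\ge1$. There are $C,\delta_0>0$ such that, for all large $N$, all $(s_i)$, all $N^{-1/(2n)}\le\delta\le\delta_0$ and all $v,v^*\in[-\delta,\delta]^q$,*
$$\mathrm{TV}(\mathbb P_v,\mathbb P_{v^*})^2\le CN\big(\Delta_n(v,v^*)^2+\delta^{2n+2}\big).$$
*For $n=1$ we also have $\mathrm{KL}(\mathbb P_v\|\mathbb P_{\bar v\mathbf 1})\le CN\delta^4$.*

Suppose every domain has a label and $v,v^*\in[-N^{-1/(2n)},N^{-1/(2n)}]^q$. The theorem gives $\mathrm{TV}\to0$ when $\sqrt N\Delta_n\to0$. Lemma 4.1, with labels as scores, gives $\mathrm{TV}\to1$ when $\sqrt N\Delta_n\to\infty$. Since $n$ is arbitrary, tree discriminators are rate-optimal tests between any two polynomially small shifts.

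By Hilbert's basis theorem, there is $K\ge q$ such that the differences of tree moments of order at most $K$ generate the ideal of all such differences. Hence $\Delta_n\le C_n\Delta_K$ on bounded sets. Define
$$\omega(\epsilon)=\sup\{|\max v-\max v^*|:\ v,v^*\in[-1,1]^q,\ \Delta_K(v,v^*)\le\epsilon\}.$$
This function is positive and semialgebraic. Such a function is asymptotic at zero to a constant times a rational power (Bochnak et al., 1998). We define $\alpha=\alpha(W)$ by
$$\omega(\epsilon)\asymp\epsilon^{2\alpha}.$$

Call $W$ *irreducible* if, for every non-constant $v$, the vectors $\tau(v\circ\varsigma)$ span $\mathbb R^q$. Here $\tau$ ranges over trees and $\varsigma$ over permutations of $[q]$ that preserve $W$.

**Theorem 4.2 (Minimax Target Risk).** *Let $4\le m\le N$, with $N$ large.*

*(a) If $0<d<d_*$, then for every $\gamma>0$,*
$$c(m/N)^{1/4}+c_\gamma N^{-\alpha-\gamma}\ \le\ \mathcal R(N,m)\ \le\ C\big((m/N)^{1/4}+N^{-\alpha}\big).$$
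*The upper bound holds for every $d>0$.*

*(b) If $W$ is irreducible, then $\mathcal R(N,m)\asymp(m/N)^{1/2}$ along any sequence of $N$ on which $\rho_N(d')$ is bounded away from zero for some $d'<d$. Such a sequence exists whenever $d>d_*$, and can be taken to contain all large $N$ when $d\lambda^2>1$. The lower bound holds even if the types are revealed.*

Without a graph and with $s=1$, the excess risk stays bounded away from zero (Appendix A.5). In that case an arbitrarily small positive degree already changes an impossible problem into one with a polynomial rate.

### 4.2 Implications for Specific Kernels

**Symmetric Kernels.** Here $W(a,b)$ depends only on whether $a=b$. This is the only possibility when $q=2$.

**Corollary 4.1 (Symmetric Kernels).** *A symmetric kernel is irreducible, and for $0<d<d_*$,*
$$\mathcal R(N,m)\asymp(m/N)^{1/4}+N^{-1/(2q)}.$$

For fixed $m$, the number of domains needed to reach excess risk $\epsilon$ has order $\epsilon^{-2q}$ below the threshold, against $\epsilon^{-2}$ in the regime of Theorem 4.2(b).

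**Generic Kernels.** Let $q\ge3$. Call $W$ *generic* if $T|_H$ has simple eigenvalues and its eigenvectors satisfy $\overline{\psi_j^2\psi_k}\ne0$ for all $j,k$. Almost every kernel is generic.

**Corollary 4.2 (Generic Kernels).** *A generic kernel is irreducible, and for $0<d<d_*$,*
$$\mathcal R(N,m)\asymp(m/N)^{1/4}+N^{-1/6}.$$
*Every kernel with $q\ge3$ satisfies $1/(2q)\le\alpha\le1/6$.*

The bound $1/6$ has a simple explanation. Moments of order two cannot distinguish a centered shift $h$ from $-h$. They therefore cannot tell one unusually hard type from one unusually easy type.

**Alignment.** Consider encoders $E$ and binary tests $D$ whose compositions form a class of VC dimension at most $m$. Define
$$\mathrm{mis}(E)=\max_{a,b}\sup_D|P_a(D\circ E)-P_b(D\circ E)|.$$

**Proposition 4.1 (Optimality of the Graph Discriminator).** *Suppose some encoder has $\mathrm{mis}=0$. An encoder minimizing $\sup_D|\Gamma(D\circ E,D\circ E)|$, evaluated on one unlabeled point per domain, has $\mathrm{mis}=O_P((m/N)^{1/4})$. For $0<d<d_*$ and $4\le m\le N$, no method improves this rate over all such classes.*

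Edges thus suffice for rate-optimal alignment below the threshold. For $q\ge3$ and fixed $m$, alignment is strictly easier than minimizing the worst-target risk.

## 5 Conclusion

For definite, equal-degree sparse block models, we found the minimax exponent of worst-target risk below the recovery threshold and showed that tree moments determine it. For irreducible kernels in the supercritical regime of Theorem 4.2(b), the graph is as useful as the true types.

Several cases remain open. We do not treat $d=d_*$, unknown kernels, or sources selected by type. We also do not treat singular kernels such as the cosine kernel in the benchmarks of Xu et al. Our general lower bound loses a factor $N^{o(1)}$, and our learners are not claimed to be computationally efficient.

## References

- E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
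- R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.
- J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- S. Ben-David et al. A theory of learning from different domains. *Machine Learning*, 2010.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos. Charting the replica symmetric phase. *Comm. Math. Phys.*, 2018.
- Y. Deshpande, A. Montanari, E. Mossel and S. Sen. Contextual stochastic block models. arXiv:1807.09596, 2018.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818, 2021.
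- A. Fuchs-Kreiss and K. Levin. Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772, 2025.
- Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- D. Liu, V. Do, N. Usunier and M. Nickel. Group fairness without demographics using social networks. *FAccT*, 2023.
- T. Liu, Z. Xu, H. He, G.-Y. Hao, G.-H. Lee and H. Wang. Taxonomy-structured domain adaptation. *ICML*, 2023.
- C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. arXiv:2011.09841, 2020.
- M. Mézard and A. Montanari. *Information, Physics, and Computation*. Oxford, 2009.
- E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.
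- A. Perry, J. Weed, A. Bandeira, P. Rigollet and A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.*, 2019.
- S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- H. Wang, H. He and D. Katabi. Continuously indexed domain adaptation. *ICML*, 2020.
- L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields*, 2000.
- Z. Xu, H. He, G.-H. Lee, Y. Wang and H. Wang. Graph-relational domain adaptation. *ICLR*, 2022.

## A Proof

Constants $c,C$ may change from line to line. Tensor products carry the Hilbert norm induced by $|\cdot|$. We use
$$T(\mathbf 1+\phi_j)=W(\cdot,z_j),\qquad W(z_i,z_j)=1+\phi_i\cdot T\phi_j .$$
Let $\mathbb Q$ be the law with independent Poisson$(d/N)$ edges and fair labels. Brackets $\langle\cdot\rangle$ denote posterior expectation, and superscripts $1,2$ denote independent posterior samples. The data together with one posterior sample have the same law as the data together with the true types.

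### A.1 Large Overlaps Are Exponentially Rare

Suppose $G(z,A)$ changes by at most one when one type is changed or one edge is added. Then
$$\mathbb P(|G-\mathbb EG|>x)\le4e^{-cx^2/N},\qquad 0\le x\le N.\tag{1}$$
Given $z$, use the following inequality of Wu (2000). A functional of a Poisson process of total mass $M$, changing by at most one when a point is added, exceeds its mean by $x$ with probability at most $\exp(-\frac x2\log(1+x/M))$. Changing one type affects $O(1)$ edges in expectation, so McDiarmid's inequality applies to $\mathbb E[G|z]$. Together these give (1).

**Lemma A.1.** *Let $d<d_*$ and $\eta>0$. There are $c,\delta_0>0$ such that, for large $N$ and $\|v\|_\infty\le\delta_0$, every randomized estimator $u\in[-1,1]^N$ based on the graph and labels satisfies*
$$\mathbb P_v(|\dot{\mathsf p}(u)|>\eta)\le e^{-cN}.$$

*Proof.* First take $v=0$, so that labels are just random seeds. Choose $d'\in(d,d_*)$, and let $\mathcal L$ be the likelihood ratio of the degree-$d'$ graph to its null model.

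Let its edges arrive at independent uniform times in $[0,d']$. Given the past, pair $ij$ receives edges at rate $\langle W(z_i,z_j)\rangle/N$, against $1/N$ under the null. Since $x\log x-x+1\le(x-1)^2$,
$$\mathbb E\log\mathcal L\le\int_0^{d'}\frac1N\sum_{i<j}\mathbb E\langle\phi_i\cdot T\phi_j\rangle_x^2\,dx\le CN\int_0^{d'}\mathbb E\Big\langle\Big(\frac1N\sum_i\phi_i^1\cdot\phi_i^2\Big)^2\Big\rangle_xdx .$$
Each coordinate of $\phi^2$ is a bounded randomized estimator, so this is at most $CN\rho_N(d')=o(N)$. Adding an edge changes $\log\mathcal L$ by $O(1)$. By (1), the event $\log\mathcal L>\gamma N$ has exponentially small probability for each $\gamma>0$.

Split this graph at random into $A$ of degree $d$ and $A'$ of degree $d''=d'-d$. Compute $u$ from $A$, and let
$$S=\sum_{i<j}(A'_{ij}-d''/N)u_iu_j.$$
Under the null, $S$ is centered given $u$. Under the block model, its mean given $(z,u)$ is
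$$\tfrac12d''N\,\dot{\mathsf p}(u)\cdot T\dot{\mathsf p}(u)+O(1).$$
Definiteness and Bernstein's inequality give an event $\mathcal A=\{|S|\ge c\eta^2N\}$ with
$$\mathbb Q(\mathcal A)\le e^{-c_1N},\qquad \mathbb P(\mathcal A)\ge\tfrac12\mathbb P(|\dot{\mathsf p}(u)|>\eta).$$
The case $v=0$ follows from
$$\mathbb P(\mathcal A)\le e^{c_1N/2}\mathbb Q(\mathcal A)+\mathbb P(\log\mathcal L>c_1N/2).$$
Finally, the joint density of types, graph and labels under $v$, relative to $v=0$, is at most $e^{s\delta_0N}$. Choose $\delta_0$ small. ∎

A *system* is a set $U\subseteq[N]$, with its induced graph and any label counts $s_i\le s$. For its posterior, put $\mu_j=\langle\phi_j\rangle$, $\dot\phi_j=\phi_j-\mu_j$, and
$$R=\frac1N\sum_{j\in U}\phi_j^1\cdot\phi_j^2,\qquad \dot R=\frac1N\sum_{j\in U}\dot\phi_j^1\cdot\dot\phi_j^2,\qquad \beta=\Big|\frac1N\sum_{j\in U}\phi_j\Big|.$$
For each $\eta>0$ and sufficiently small $\delta_0$, uniformly over systems,
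$$\mathbb E\langle\mathbf 1\{|R|+|\dot R|+\beta>\eta\}\rangle\le Ce^{-cN},\qquad \mathbb E\langle\beta^2\rangle\le q/N.\tag{2}$$
For the first bound, apply Lemma A.1 to the coordinates of $\phi^2$, to those of $\dot\phi^2$, and to $u=\mathbf 1_U$. The variable $\dot R$ equals $\frac1N\sum_j\phi_j^1\cdot\dot\phi_j^2$ minus its average over the first sample, and Markov's inequality controls that average. The second bound follows from independence of the types.

### A.2 One Cavity Step

From now until the end of A.4, fix $d<d_*$ and $n\ge1$. We choose a depth $L$, then small constants $\epsilon,\eta,\vartheta$, then $\delta_0\le\epsilon$, and finally take $N$ large. All vectors $v,v^*$ lie in $[-\delta,\delta]^q$ with $\delta\le\delta_0$.

**The exploration.** Fix a system and $i\in U$. Let $B$ be the vertices at distance less than $L$ from $i$, and put $U'=U\setminus B$. The exploration $\mathcal T$ records $B$, its labels, and all edges meeting $B$. Its *interior* omits the edges to $U'$. Let $J$ be the multiset of endpoints of those edges in $U'$. Let $t_0$ count the vertices and edges of the interior, and set $t=t_0+|J|$. In expressions $C^t$ and $C^{t_0}$, the constant does not depend on $\epsilon,\eta,\vartheta,\delta,N$.

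Under $\mathbb Q$, given the interior, $J$ is a Poisson process with intensity $\Lambda/N$ at each vertex of $U'$. Here $\Lambda$ is $d$ times the number of vertices at distance $L-1$. Write $\mathbb E_J$ for expectation over the edges to $U'$.

Breadth-first search is dominated by a Poisson$(d)$ branching process whose vertices receive uniform names in $[N]$. The interior is a tree if these names are distinct. Since the first $L$ generations have all exponential moments,
$$\mathbb E_{\mathbb Q}C^t\le C',\qquad \mathbb E_{\mathbb Q}[C^t;\ \text{interior is not a tree}]\le C'/N.\tag{3}$$
Choose $d_1>\max(d,1)$ with $d_1\lambda^2<1$. The standard moment bounds for a supercritical Poisson branching process give
$$\mathbb E_{\mathbb Q}(1+\Lambda)^{p/2}\le C_pd_1^{Lp/2},\tag{4}$$
with $C_p$ independent of $L$.

**Exact recursion.** Let $\mathcal D'$ be the data of the system $U'$. Primes on brackets and means refer to that system, and inside $\langle\cdot\rangle'$ we write $\dot\phi_j=\phi_j-\mu_j'$. Let $\tilde w(a)$ be the likelihood ratio of $\mathcal T$ to $\mathbb Q$, given $z_i=a$ and $z_{U'}$. Bayes' rule gives
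$$\mathbb P_v(\mathcal T,\mathcal D')=Z\,\mathbb Q(\mathcal T)\mathbb P_v(\mathcal D'),\qquad Z=\overline{\langle\tilde w\rangle'},\qquad \mathbf 1+\mu_i=\langle\tilde w\rangle'/Z.\tag{5}$$
All entries of $\tilde w$ lie in $[C^{-t},C^t]$. Write $\mathbb E^\circ$ for integration against $\mathbb Q(\mathcal T)\mathbb P_v(\mathcal D')$.

Suppose the interior is a tree. Attach one leaf for each point of $J$, with input $g_j\in H$ satisfying $g_j\ge-\mathbf 1$. Define
$$w_j=\mathbf 1+g_j,\qquad w_b=\prod_{\text{labels }y\text{ at }b}(\mathbf 1+yv)\prod_{\text{children }c\text{ of }b}Tw_c .$$
Put $w(v,g)=w_i$ and $\Psi(v,g)=w/\bar w-\mathbf 1$. The map $w$ is affine in each $g_j$, and its entries lie in $[C^{-t},C^t]$. The derivatives of $w$ and $\Psi$ up to order $n+1$ are bounded by $C^t$.

The factor $\exp(-\frac dN\sum\phi_b\cdot T\phi_k)$, over pairs meeting $B$, is the only part of the likelihood omitted from $w$. Therefore
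$$\tilde w=w(v,\phi_J)+O\big(C^t(\beta+1/N)\big),\tag{6}$$
where $\beta$ refers to $U'$. If $v=0$ and all inputs except $g_j$ vanish, then $w=\mathbf 1+T^Lg_j$. The mean value theorem gives
$$\|\partial_jw-T^L\|+\|\partial_j\Psi-T^L\|\le C^t\Big(\delta+\sum_{k\ne j}|g_k|\Big),\tag{7}$$
as maps on $H$.

**Small nonlinear terms.** Call $\mathcal D'$ *good* if $\langle|R|+\beta\rangle'\le\epsilon$. By (2), this fails with exponentially small probability. For a set $S$ of points of $J$, let $\phi_S=\bigotimes_{k\in S}\phi_k$, and define $\dot\phi_S$ similarly. Put
$$\sigma_j=\epsilon+\sum_{S\subseteq J,\ S\not\subseteq\{j\}}|\langle\phi_S\rangle'|,$$
and define $\sigma_0$ by summing over all nonempty $S$.

The polynomial $\bar w(0,g)$ has constant term one and no linear terms. For good $\mathcal D'$, (6) consequently gives
$$|Z-1|+|Z^{-1}-1|\le C^t\sigma_j\qquad(j\in J\cup\{0\}).\tag{8}$$

For Hilbert-space vectors $e_j$, $j\in U'$, that do not depend on the edges to $U'$, write
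$$\Sigma(e)=\sum_{j\in J}e_j-\frac\Lambda N\sum_{j\in U'}e_j,\qquad \|e\|_p^p=\frac1N\sum_{j\in U'}|e_j|^p .$$

**Lemma A.2.** *Fix a tree interior and good $\mathcal D'$. Let $2\le p\le2n$, and let $0\le\Omega\le1+C^t\sigma_j$ for all $j\in J\cup\{0\}$. Then*
$$\mathbb E_J\Big[\Omega\lambda^{Lp}|\Sigma(e)|^p+C^t\sum_{j\in J}\sigma_j|e_j|^p\Big]\le\Theta\|e\|_p^p .$$
*Here $\Theta$ depends only on the interior. Choosing $L$ large and then $\epsilon$ small makes $\mathbb E_{\mathbb Q}\Theta$ as small as desired.*

*Proof.* For every bounded tensor-valued function $G$ of the types,
$$\frac1N\sum_{k\in U'}|\langle\phi_k\otimes G\rangle'|^2=\langle(G^1\cdot G^2)R\rangle'\le\epsilon\sup|G|^2.$$
We use Mecke's formula: the expected sum over points of a Poisson process is obtained by adding a point and integrating against the intensity.

Every set in the definition of $\sigma_j$ contains a point $k$ other than $j$. Apply Mecke's formula to $j$ and then to $k$, and use the last display with Cauchy–Schwarz. Since $\mathbb E_JC^t\le C_1^{t_0}$, this yields
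$$\mathbb E_JC^t\sum_{j\in J}\sigma_j|e_j|^p\le C_2^{t_0}\sqrt\epsilon\,\|e\|_p^p,\qquad \mathbb E_JC^t\sigma_0\le C_2^{t_0}\sqrt\epsilon.$$
Next,
$$\Omega|\Sigma(e)|^p\le|\Sigma(e)|^p+C^t\Big(\sum_{j\in J}\sigma_j|e_j|^p+\sigma_0\|e\|_p^p\Big).$$
Rosenthal's inequality for compensated Poisson sums gives
$$\mathbb E_J|\Sigma(e)|^p\le C_p\big((\Lambda\|e\|_2^2)^{p/2}+\Lambda\|e\|_p^p\big)\le C_p'(1+\Lambda)^{p/2}\|e\|_p^p .$$
We may take $\Theta=C_p'\lambda^{Lp}(1+\Lambda)^{p/2}+C^{t_0}\sqrt\epsilon$. Now use (3), (4) and $d_1\lambda^2<1$. ∎

Only finitely many $p$ will be used, and we take the largest of the corresponding $\Theta$. Fix $L$ and $\epsilon$ so that $\mathbb E_{\mathbb Q}\Theta\le4^{-n-2}$.

### A.3 The Posterior Obeys the Tree Recursion

**Lemma A.3.** *Uniformly over systems, $\mathbb E\langle\dot R^2\rangle\le C/N$, and*
$$\mathbb E^\circ\big[C^t|\mu_i-\Psi(v,\mu_J')|^2;\ \text{tree interior}\big]\le C'/N.$$

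*Proof.* Let $a$ be the supremum, over systems and $i$, of
$$\mathbb E\frac1N\sum_{k\in U}|\mathrm{Cov}(\phi_i,\phi_k)|^2,$$
where covariance is taken under the posterior. Then $\mathbb E\langle\dot R^2\rangle\le a$ in every system.

By (2), (3) and (5), non-tree interiors, bad $\mathcal D'$, and vertices $k\in B$ contribute at most $C/N$. For $k\in U'$, Bayes' rule and (6) give
$$Z\,\mathrm{Cov}(\phi_i,\phi_k)=\langle G(\phi_J)\otimes\dot\phi_k\rangle'+O\big(C^t(\langle\beta\rangle'+1/N)\big),$$
where $G(g)=w(v,g)-(\mathbf 1+\mu_i)\bar w(v,g)$.

Expand the multi-affine map $G$ around $\mu'_J$. The constant term contributes zero. Put $e_j=\mathrm{Cov}'(\phi_j,\phi_k)$, and note that $|\frac1N\sum_je_j|\le C\langle\beta\rangle'$. By (7), the linear terms sum to
$$T^L\Sigma(e)+O\Big(C^t\Big(\sum_{j\in J}\sigma_j|e_j|+\langle\beta\rangle'\Big)\Big),$$
with $T^L$ acting on the first tensor factor. The remaining terms are at most $C^t\sum_{|S|\ge2}|\langle\dot\phi_S\otimes\dot\phi_k\rangle'|$.

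For every $l$,
$$N^{-l}\sum_{j_1,\dots,j_l\in U'}|\langle\dot\phi_{j_1}\otimes\dots\otimes\dot\phi_{j_l}\rangle'|^2=\langle\dot R^l\rangle',\qquad |\dot R|\le4q.$$
Mecke's formula thus gives
$$\mathbb E_JC^t\frac1N\sum_k\sum_{|S|\ge2}|\langle\dot\phi_S\otimes\dot\phi_k\rangle'|^2\le C^{t_0}\sum_{l\ge2}\frac{(C\Lambda)^l}{l!}\langle|\dot R|^{l+1}\rangle'\le C_1^{t_0}\langle|\dot R|^3\rangle'.\tag{9}$$
By (2), $\mathbb E\langle|\dot R|^3\rangle'\le\eta a+Ce^{-cN}$.

Square the expansion, integrate using (5), and average over $k$. The weight is $Z\cdot Z^{-2}=Z^{-1}$, to which Lemma A.2 applies by (8). We also use $\sigma_j^2\le C^t\sigma_j$. The result is
$$a\le(4\,\mathbb E_{\mathbb Q}\Theta+C\eta)a+C/N.$$
The coefficient $C$ of $\eta$ does not depend on $\eta$. Choosing $\eta$ small gives $a\le C/N$.

Finally, expand $w$ around $\mu'_J$ in (5) and (6). The linear terms have posterior mean zero, so
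$$|\mu_i-\Psi(v,\mu_J')|^2\le C^t\Big(\langle\beta^2\rangle'+N^{-2}+\sum_{|S|\ge2}|\langle\dot\phi_S\rangle'|^2\Big).$$
As in (9), the last sum contributes at most $C\,\mathbb E\langle\dot R^2\rangle'\le C/N$. ∎

### A.4 A Common Expansion of Two Posteriors

Let $\mu_i,\mu_i^*$ be the posterior means under $v,v^*$, computed from the same data. Put $\tilde v=v/\delta$ and $\tilde v^*=v^*/\delta$. Give $\mathcal V_l$ the $L^2([-1,1]^q)$ norm $\|\cdot\|$. Then $\|T^L\tau\|\le\lambda^L\|\tau\|$ for $H$-valued $\tau$.

Consider decompositions
$$\mu_i=\sum_{l=1}^{n-1}\tau_l(\tilde v)+r,\qquad \mu_i^*=\sum_{l=1}^{n-1}\tau_l(\tilde v^*)+r^*,\tag{10}$$
with **the same** $H$-valued polynomials $\tau_l\in\mathcal V_l$ in both equations. Define $\Phi_i$ as the minimum over these decompositions of
$$\sum_{l=1}^{n-1}\vartheta^{\,l-n}\|\tau_l\|^{2n/l}+|r|^2+|r^*|^2.$$
Taking all $\tau_l=0$ shows that $\Phi_i\le2q$. Choose $\vartheta\le\epsilon$ so small that every minimizer satisfies $\|\tau_l\|^{1/l}\le1/2$ and
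$$\sum_l\sup_{g\in[-1,1]^q}\|\tau_l(g)\|_\infty\le\epsilon\le\tfrac12 .$$

**Lemma A.4.** *Uniformly over systems,*
$$\int\Phi_i\,d(\mathbb P_v\wedge\mathbb P_{v^*})\le C(\delta^{2n}+1/N).$$

*Proof.* Let $a$ be the supremum of the integral over systems and vertices. By (5),
$$(\mathbb P_v\wedge\mathbb P_{v^*})(\mathcal T,\mathcal D')\le\max(Z,Z^*)\,\mathbb Q(\mathcal T)\,(\mathbb P_v\wedge\mathbb P_{v^*})(\mathcal D').\tag{11}$$
The last measure is dominated by each of the two laws, so the preceding estimates apply to either model. At a cost of $C/N$, assume that the interior is a tree and that $\mathcal D'$ is good for both models. Replace $\sigma_j$ by the sum of its values in the two models. Lemma A.2 still applies, with $\Omega=\max(Z,Z^*)$.

For $j\in U'$, take minimizing decompositions $(\tau_{j,l},r_j,r_j^*)$ in the system $U'$, with values $\Phi'_j$. We construct a decomposition at $i$.

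Let $\Psi_0(v,g)=\Psi(v,g)-T^L\sum_{j\in J}g_j$, and put $\hat\mu_j=\sum_l\tau_{j,l}(\tilde v)$. The segment from $\hat\mu_J$ to $\mu_J'$ lies in the domain of $\Psi$. By (7),
$$|\Psi_0(v,\mu_J')-\Psi_0(v,\hat\mu_J)|\le C^t\sum_{j\in J}\sigma_j|r_j|.\tag{12}$$

Now Taylor-expand, at $x=0$, the function
$$x\longmapsto\Psi_0\Big(x\delta\tilde v,\ \Big(\sum_lx^l\tau_{j,l}(\tilde v)\Big)_{j\in J}\Big),\qquad 0\le x\le1.$$
Its constant term is zero. The map $w$ is built from products and $T$, the map $\bar w$ is an average, and $1/\bar w$ expands as a geometric series. Hence the coefficient of $x^l$ is $Y_l(\tilde v)$ for an $H$-valued polynomial $Y_l\in\mathcal V_l$. The same polynomial $Y_l$ arises for $\tilde v^*$.

Since $\partial_j\Psi_0(0,0)=0$, the polynomial $Y_l$ involves only $\tau_{j,k}$ with $k<l$. Set
$$\zeta_l=\delta+\max_{j\in J,\ k<l}\|\tau_{j,k}\|^{1/k},$$
with an empty maximum equal to zero. The derivative bounds on $\Psi$ and the chain rule give
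$$\|Y_l\|\le C^t\zeta_l^{\,l},\qquad \Big|\Psi_0(v,\hat\mu_J)-\sum_{l<n}Y_l(\tilde v)\Big|\le C^t\zeta_n^{\,n}.\tag{13}$$
For $k<l$ we have $\vartheta^{l-n}\|\tau_{j,k}\|^{2n/k}\le\vartheta\Phi_j'$. Therefore
$$\vartheta^{\,l-n}\zeta_l^{2n}\le C\Big(\vartheta^{-n}\delta^{2n}+\vartheta\sum_{j\in J}\Phi_j'\Big),\qquad 1\le l\le n.\tag{14}$$

At $i$, use the polynomials
$$\tau_l=T^L\Sigma(\tau_{\cdot,l})+Y_l.$$
The compensators in $\Sigma(\tau_{\cdot,l})(\tilde v)$ and $\Sigma(r_\cdot)$ add up to $\frac\Lambda N\sum_{j\in U'}\mu_j'$, whose norm is at most $\Lambda\langle\beta\rangle'$. By (12) and (13), the remainder in (10) thus satisfies
$$|r-T^L\Sigma(r_\cdot)|\le|\mu_i-\Psi(v,\mu_J')|+C^t\Big(\sum_{j\in J}\sigma_j|r_j|+\zeta_n^{\,n}+\langle\beta\rangle'\Big).$$
The same holds with stars. Put $p_l=2n/l$. Using (13), (14) and $\vartheta\le\sigma_j$, we obtain
$$
\begin{aligned}
\Phi_i\le{}&4^n\Big[\sum_{l<n}\vartheta^{\,l-n}\lambda^{Lp_l}\|\Sigma(\tau_{\cdot,l})\|^{p_l}+\lambda^{2L}\big(|\Sigma(r_\cdot)|^2+|\Sigma(r_\cdot^*)|^2\big)\Big]\\
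&+C^t\Big[\sum_{j\in J}\sigma_j\Phi_j'+\vartheta^{-n}\delta^{2n}+\mathrm{Err}\Big].
\end{aligned}
$$
Here $\mathrm{Err}$ is the sum, over the two models, of $|\mu_i-\Psi(v,\mu'_J)|^2+\langle\beta^2\rangle'$.

Integrate against (11). Apply Lemma A.2 to each component of $\Phi'_j$, with its own exponent. Lemma A.3 and (2) bound the contribution of $\mathrm{Err}$ by $C/N$. Hence
$$a\le4^n(\mathbb E_{\mathbb Q}\Theta)\,a+C(\delta^{2n}+1/N).$$
Since $a$ is finite and $4^n\mathbb E_{\mathbb Q}\Theta<1/2$, the lemma follows. ∎

**Proof of Theorem 4.1.** Reveal the graph, which has the same law in both models. Then reveal the labels one at a time. If the next label belongs to domain $i$, its conditional means in the two models are $v\cdot(\mathbf 1+\mu_i)$ and $v^*\cdot(\mathbf 1+\mu_i^*)$. By (10), their difference is
$$b=\bar v-\bar v^*+\sum_{l<n}\delta^{-l}\Big(\overline{v\,\tau_l(v)}-\overline{v^*\tau_l(v^*)}\Big)+v\cdot r-v^*\cdot r^*.$$
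The terms in parentheses are differences of tree moments of order $l+1\le n$. Since $\delta^{-2l}\|\tau_l\|^2\le1+\delta^{-2n}\Phi_i$,
$$b^2\le C\Delta_n^2(1+\delta^{-2n}\Phi_i)+C\delta^2\Phi_i.$$
Lemma A.4 and $\delta^{2n}\ge1/N$ give
$$\int b^2\,d(\mathbb P_v\wedge\mathbb P_{v^*})\le C(\Delta_n^2+\delta^{2n+2}).$$

Put a uniform prior on the two models. Let $M_k$ be the posterior probability of the first after $k$ labels, so $M_0=1/2$. Each label has conditional probability at least $1/4$, and therefore
$$|M_{k+1}-M_k|\le2M_k(1-M_k)|b|.$$
The mixture measure multiplied by $M_k(1-M_k)$ is at most $\mathbb P_v\wedge\mathbb P_{v^*}$. There are at most $sN$ labels, and martingale increments are orthogonal. Thus
$$\mathrm{TV}^2=\big(\mathbb E|2M_{\rm final}-1|\big)^2\le4\sum_k\mathbb E(M_{k+1}-M_k)^2\le CN(\Delta_n^2+\delta^{2n+2}).$$

For the last assertion, take $n=1$ and $v^*=v$ in Lemma A.4 to get $\mathbb E|\mu_i|^2\le C\delta^2$. The chain rule bounds $\mathrm{KL}(\mathbb P_v\|\mathbb P_{\bar v\mathbf 1})$ by a sum of at most $sN$ terms $C\,\mathbb E(v\cdot\mu_i)^2\le C\delta^4$. ∎

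### A.5 Lower Bounds on Target Risk

We reveal all labels, which can only help the learner.

**Two hypotheses.** Suppose $\min v=\eta=-\min v^*>0$ and $\mathrm{TV}(\mathbb P_v,\mathbb P_{v^*})\le1/4$. Let $x$ be uniform on two points and independent of everything else. Let $y$ have mean $v(a)$ or $v^*(a)$ in type $a$. Take $\mathcal C$ to be all four classifiers.

A classifier with mean output $o$ has risk $(1-o\,v(a))/2$. Under $v$, any $o\le1/2$ has excess at least $\eta/4$, by comparison with $o=1$. Under $v^*$, any $o>1/2$ has excess at least $\eta/4$, by comparison with $o=0$. Success with probability $3/4$ in both models would force $\mathrm{TV}\ge1/2$. Hence
$$\mathcal R(N,m)\ge\eta/4.\tag{15}$$

Take a pair attaining $\omega(c_0N^{-1/2})$. Negate both vectors, add a common constant so that their minima are opposite, and multiply by $\delta/2$, where $\delta=N^{-1/(2n)}$. A tree moment of $v+c\mathbf 1$ is a combination of tree moments of $v$ of no higher order. The new pair therefore has $\Delta_n\le C_nc_0N^{-1/2}$.

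For small $c_0$, Theorem 4.1 gives $\mathrm{TV}\le1/4$. By (15),
$$\mathcal R(N,m)\ge c_nN^{-\alpha-1/(2n)}.$$
As $n$ is arbitrary, this proves the second lower bound in Theorem 4.2(a).

Suppose instead that two fixed vectors have different minima and equal tree moments through order $k-1\ge1$. Shift them as above, scale by a small multiple of $N^{-1/(2k)}$, and use $n=k-1$. This gives
$$\mathcal R(N,m)\ge cN^{-1/(2k)}.\tag{16}$$
Scaling the same pair in the definition of $\omega$ shows that $\alpha\le1/(2k)$.

**Dependence on dimension.** Let $M=2\lfloor m/4\rfloor$. Let $x$ be uniform on $[M]\times\{1,2\}$, and let $\mathcal C$ contain all classifiers. For $\theta\in\{1,2\}^M$ and $h=(1,-1,0,\dots,0)$, set
$$\mathbb E_a[y\mid x=(k,b)]=\tfrac\delta3\big(1+2h(a)\mathbf 1\{b=\theta_k\}\big).$$
Let $o_2$ be a classifier's average output on the cells $(k,\theta_k)$, and $o_1$ its average on the other cells. Its worst risk is
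$$\tfrac12-\tfrac\delta{12}(o_1+o_2-2|o_2|).$$
The optimum is $(o_1,o_2)=(1,0)$, which is attainable because $M$ is even. Excess below $\delta/24$ forces $o_1-o_2>1/2$.

Let the reference model have $\mathbb E_a[y|x]=\delta/3$ everywhere. In this model, for a uniform independent $\theta$, the event $o_1-o_2>1/2$ has probability at most $\min(1/2,e^{-M/32})$, by symmetry and Hoeffding's inequality. By data processing, a successful learner requires some $\theta$ whose KL divergence from the reference model is at least $cM$.

Condition on the inputs. Labels in unshifted cells have the same law in both models and are independent of everything else. The other labels form the experiment of Theorem 4.1. For $d<d_*$, the divergence is at most $CN\delta^4$. Taking $\delta=c'(m/N)^{1/4}$ proves the remaining lower bound in (a).

If the types are revealed, the divergence is at most $CN\delta^2$. This proves the lower bound in (b). With no graph and $s=1$, the divergence is zero even for constant $\delta$, since $\bar h=0$. This proves the remark after Theorem 4.2.

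### A.6 Upper Bounds on Target Risk

**Proof of Lemma 4.1.** Condition on $z$ and the scores. Dropping injectivity changes the expectation of $X_i^\tau$ by $O(1/N)$. Summing over a leaf gives $T\mathsf p(u^k)$. Summing over an internal vertex applies $T$, up to the $O_P(N^{-1/2})$ fluctuation of the type frequencies. This proves the formula for the mean.

Two copies of $\tau$ are conditionally independent unless they use a common vertex pair as an edge. If they do, their union is one of finitely many connected patterns, each with expected weighted count $O(N)$. The normalized sum therefore has conditional variance $O(1/N)$. The same count with the root fixed gives $\mathbb E(X_i^\tau)^2\le C$. ∎

**Preliminaries.** Let $\xi_j$ consist of the first point of domain $j$ and its source indicator. Let $\mathcal F$ contain the functions
$$f(\xi)=\mathbf 1\{\text{source}\}\mathbf 1\{F(x)\ne y\},\qquad F\in\mathcal C.$$
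They are observable, have VC dimension at most $m$, and satisfy $P_af=\pi R_a(F)$. It suffices to estimate $\max_aP_af$ uniformly and minimize the estimate. Identify $f$ with the score vector $(f(\xi_j))_j$.

Randomly splitting the edges gives block models that are independent given $z$. Each statistic below uses the degree of its own part. The VC inequality gives
$$\sup_f|\mathsf p(f)-(P_af)_a|=O_P(\sqrt{m/N}),\tag{17}$$
$$\sup_{f,f'}|\Gamma(f,f')-\dot{\mathsf p}(f)\cdot T\dot{\mathsf p}(f')|=O_P(\sqrt{m/N}).\tag{18}$$
For (18), condition on types and data. The edges form a Poisson process of mass $O(N)$, and the sets $\{(i,j):f(\xi_i)f'(\xi_j)=1\}$ have VC dimension $O(m)$.

We also need an elementary inversion fact. Let $(Y_a)_{a\le q}$ and $(Y_a')_{a\le q}$ be bounded points in a fixed dimension whose mixed power sums through order $q$ differ by at most $\epsilon$. Then, for every $b$,
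$$\prod_a|Y_b-Y_a'|\le C\epsilon.\tag{19}$$
Indeed, choose a unit direction whose projection preserves each of these $q$ distances up to a constant. A random direction does so with positive probability. By Newton's identities, the two monic polynomials having the projected points as roots have coefficients within $C\epsilon$. Evaluate both at the projection of $Y_b$.

By (19) and its symmetric version, the two sets are within Hausdorff distance $C\epsilon^{1/q}$. If the $Y_a$ are separated by a constant and $\epsilon$ is small, this matches the points bijectively. All but one factor in (19) are then bounded below, and the matching error is at most $C\epsilon$.

**Theorem 4.2(a).** Split the graph in two. For $f_1,\dots,f_{q-1}\in\mathcal F$ and coefficients $c_k(f)\in[-1,1]$, put
$$r_f=f-\sum_kc_k(f)f_k.$$
On the first part, choose the functions and coefficients to minimize $\sup_f|\Gamma(r_f,r_f)|$.

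The vectors $\dot{\mathsf p}(f)$ lie in a space of dimension $q-1$. By Cramer's rule, a maximum-volume basis of their span represents all of them with coefficients in $[-1,1]$. For that choice, every $\dot{\mathsf p}(r_f)$ is zero. By (18), bilinearity and definiteness, our minimizer satisfies
$$\sup_f|\dot{\mathsf p}(r_f)|=O_P((m/N)^{1/4}).$$
Consequently, uniformly in $f$,
$$\mathsf p(f)=\Big(\frac1N\sum_jr_f(\xi_j)\Big)\mathbf 1+\sum_kc_k(f)\mathsf p(f_k)+O_P((m/N)^{1/4}).$$
The first term is observed. With probability tending to one, all the vectors
$$v_c=\frac1{2q}\sum_kc_k\mathsf p(f_k),\qquad c\in[-1,1]^{q-1},$$
lie in $[-1,1]^q$.

By multilinearity and Lemma 4.1, the second part estimates their tree moments through order $K$, simultaneously in $c$, with error $O_P(N^{-1/2})$. Fit a vector in $[-1,1]^q$ to these moments by minimum distance. By the definition of $\omega$, its maximum is within $O_P(N^{-\alpha})$ of $\max v_c$. Together with (17), this proves (a). ∎

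**Theorem 4.2(b).** Split the graph into one part of degree $d'$ and three parts of degree $(d-d')/3$.

*Step 1: every direction can be estimated with positive probability.* From the first part, obtain a bounded $u$ with $|\dot{\mathsf p}(u)|\ge c$ with probability at least $c$. The law of $\mathsf p(u)$ is invariant under permutations preserving $W$.

Irreducibility and compactness give a finite list of trees and $c'>0$ with the following property. For every unit $h\in H$, some tree in the list satisfies
$$\mathbb P\big(|h\cdot\tau(\mathsf p(u))|\ge c'\big)\ge c'.$$
Compute $X^\tau$ on the second part, with $u$ at all leaves, and clip its entries at a large constant $C_0$. By Lemma 4.1, clipping changes $\frac1N\sum_ih(z_i)X_i^\tau$ by at most $C/C_0$ in $L^1$. The resulting bounded score $u^\tau$ satisfies $|h\cdot\dot{\mathsf p}(u^\tau)|\ge c'/2$ with probability at least $c'/2$.

*Step 2: a short list contains all directions.* We use the blowing-up idea of Ahlswede et al. (1976). Apply (1) to the edit distance of the types and the first two parts from the preceding event. This distance is zero with positive probability bounded below, so it is at most $N^{2/3}$ with probability tending to one.

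List all scores $u^\tau$ computed from pairs of graphs within $N^{2/3}$ edge edits of those two parts. The list has size $e^{o(N)}$. Changing $N^{2/3}$ types changes a bounded profile by $o(1)$. Using a finite net of directions, with probability tending to one every unit $h\in H$ has inner product at least $c'/4$ in absolute value with some listed centered profile. Choosing directions successively orthogonal to earlier profiles gives $q-1$ listed profiles whose volume is bounded below.

*Step 3: selection and calibration.* By Bernstein's inequality and a union bound, $\Gamma$ on the third part estimates $\dot{\mathsf p}(u)\cdot T\dot{\mathsf p}(u')$ within $o(1)$ for all listed pairs. Choose $u^1,\dots,u^{q-1}$ to maximize $|\det(\Gamma(u^k,u^l))|$. With probability tending to one,
$$\mathbf 1,\ \mathsf p(u^1),\dots,\mathsf p(u^{q-1})$$
is a basis with bounded condition number. In particular, the points $Y_a=(\mathsf p(u^k)(a))_k$ are separated.

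Their mixed power sums are combinations of multilinear tree moments. Lemma 4.1 estimates them from the fourth part with error $O_P(N^{-1/2})$. A minimum-distance fit and (19) recover all $Y_a$ with that error, up to one permutation.

*Step 4: risks.* Let $u^0$ be the all-ones score. The scores are independent of the data given $z$. The VC inequality gives, uniformly in $f$ and $0\le k<q$,
$$\frac1N\sum_ju_j^kf(\xi_j)=\mathsf p(u^k)\cdot(P_af)_a+O_P(\sqrt{m/N}).$$
Solve this well-conditioned system using the estimated profiles. This estimates every vector $(P_af)_a$, up to a common permutation, with error $O_P(\sqrt{m/N})$. The permutation does not affect its maximum. ∎

### A.7 Proofs of the Implications

Power sums are tree moments. Thus (19) gives $\omega(\epsilon)\le C\epsilon^{1/q}$, and $\alpha\ge1/(2q)$ for every kernel.

**Corollary 4.1.** For a symmetric kernel, every tree moment is a symmetric polynomial. Those of order less than $q$ are determined by the first $q-1$ power sums.

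For small $\epsilon>0$, the polynomials $\prod_{j=1}^q(x-j)\pm\epsilon$ have real roots. Their root vectors have the same first $q-1$ power sums and different minima. Equation (16) with $k=q$ gives the sharp lower bound and $\alpha=1/(2q)$. The permutations of any non-constant vector, together with $\mathbf 1$, span $\mathbb R^q$, which proves irreducibility. ∎

**Corollary 4.2.** For any kernel with $q\ge3$, let $h=(q-1,-1,\dots,-1)$. The vectors $h$ and $-h$ have different minima. Their tree moments of order one vanish, and those of order two agree by homogeneity. Equation (16) with $k=3$ gives $\mathcal R\ge cN^{-1/6}$ and $\alpha\le1/6$.

For a generic kernel, take orthonormal eigenvectors and write $v=\bar v\mathbf 1+\sum_jv_j\psi_j$. Each map $v\mapsto v_j\psi_j$ lies in $\mathcal V_1$, so $v_j^3\overline{\psi_j^3}$ is a tree moment. Since $|x-y|^3\le4|x^3-y^3|$, we get $\omega(\epsilon)\le C\epsilon^{1/3}$ and $\alpha=1/6$. If $v_j\ne0$, the spectral projections of $(v_j\psi_j)^2$ give every $\psi_k$. This proves irreducibility.

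To see that almost every kernel is generic, note that repeated eigenvalues form a null set. Almost every $\psi\in H$ has $\overline{\psi^3}\ne0$ and at least three distinct entries. The latter implies $\psi^2\notin\mathrm{span}(\mathbf 1,\psi)$. Hence almost every orthonormal basis of $H$ satisfies all the required inequalities. ∎

**Proposition 4.1.** Apply (17) and (18) to the class of functions $D\circ E$. The aligned encoder has objective $O_P(\sqrt{m/N})$, so the minimizer does too. Definiteness gives $\mathrm{mis}=O_P((m/N)^{1/4})$.

For the lower bound, use the distributions indexed by $\theta$ in A.5, treating the whole triple $(k,b,y)$ as an unlabeled input. Let $E_{\hat\theta}$ output $y$ if $b\ne\hat\theta_k$, and zero otherwise. Use the single test $D(e)=\mathbf 1\{e=1\}$. There are $2^M$ compositions, so their VC dimension is at most $M$, and
$$\mathrm{mis}(E_{\hat\theta})=\frac\delta{3M}\,|\{k:\hat\theta_k\ne\theta_k\}|.$$
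In particular, $E_\theta$ is aligned. Misalignment below $\delta/12$ requires fewer than $M/4$ errors. Under the reference model this has probability at most $\min(1/2,e^{-M/8})$. The KL argument of A.5, with $\delta=c'(m/N)^{1/4}$, completes the proof. ∎
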